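# The price of missing edges in learning and optimization on graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions on graphs are often made from a partial edge list and then judged on the whole graph. We ask what any system can guarantee when each edge of a simple unweighted graph is hidden independently with probability $\eta$ and there is no side information. For maxcut, optimizing exactly on the observed edges secures a $1-\eta$ fraction of the optimum. We prove that no algorithm guarantees more than $1-\eta+7\eta^{4/3}$, so as $\eta\to0$ learning recovers a vanishing share of the worst-case loss. For minmax facility location and any $\eta>0$, no algorithm has a better worst-case ratio than an arbitrary choice of facilities.

Polynomial-time maxcut behaves very differently. For all sufficiently small $\eta$, we attain the ratio $\alpha-\exp(-\Omega(1/\sqrt\eta))$, where $\alpha\approx0.878$ is the Goemans–Williamson constant. Under standard hardness assumptions, this is optimal up to the exponentially small term.

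## 1 Introduction

Many applications require solving an optimization problem on a graph that is only partly known. Wilder, Ewing, Dilkina and Tambe [1] study this task by hiding a random set of edges, choosing a solution from the rest, and scoring it on the full graph. They consider partitioning problems, such as community detection and maxcut, and subset selection problems, such as facility location. Their ClusterNet system is trained on the objective value of the observed edges. In experiments it usually beats both link prediction followed by optimization and classical algorithms run on the observed edges.

How much further could such systems be improved? Maxcut makes the question concrete. If a fraction $p$ of the edges is observed, a perfect optimizer of the training objective obtains at least $p$ times the optimum. This bound gives no credit for hidden edges, although even a random cut separates half of them. It is natural to hope for $p+(1-p)/2$. For efficient algorithms, the corresponding baseline is $p\alpha$, the product of a statistical loss and a computational one.

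We show that neither expression is right when $p$ is close to 1. Our contributions concern worst-case simple unweighted graphs without side information.

First, we prove lower bounds for a problem from each class. For maxcut, the best ratio is $p+O((1-p)^{4/3})$, so exactly optimizing the training objective of [1] is optimal to first order as $p\to1$. For minmax facility location with $K$ facilities, the best ratio is exactly $3K-1$ for every $p<1$.

Second, we show that the two losses for maxcut do not multiply. For $p$ near 1, a polynomial-time algorithm comes within $\exp(-\Omega(1/\sqrt{1-p}))$ of $\alpha$. This gap is smaller than every power of the missing fraction.

Third, for every $p$, a variant has ratio $\alpha-O(1/(p\bar d))$ on graphs of average degree $\bar d$. Uniform convergence gives only the square root of this error.

## 2 Related work

The closest work is by Chrétien, Cucuringu, Lecué and Neirac [2]. They run the Goemans–Williamson algorithm [3] on a randomly masked adjacency matrix and subtract the statistical error of the relaxation from its guarantee. It is also standard that $O(n/\epsilon^2)$ random edges preserve every cut fraction to within $\epsilon$ (see [4]). Our analysis differs in that the rounding step pays for most of the statistical error. McDiarmid and Skerman [5] show that modularity survives edge sampling when the observed average degree is large. Balkanski, Rubinstein and Singer [6] prove lower bounds in a different model, where the samples are objective values.

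With full information, beating $\alpha$ is hard under the Unique Games Conjecture [7, 8], including on unweighted graphs [9]. A recent preprint reports a proof without the conjecture [10]. For maximum degree $d$, one can beat $\alpha$ by using triangle inequalities and correcting each node according to its neighbors [11, 12]. Buhai et al. [13] obtain $\alpha+\Omega(1/(d\log d))$. At $p=1$ our gain has the same order, and we claim neither that rate nor local correction as new. Using these results as black boxes does not give our guarantee: at degree $1/(1-p)$, the sampling error is of order $1-p$ and exceeds the gain.

Finally, we borrow several techniques. Lemma 2 extends the power series argument of Hsieh and Kothari [12, Lemma 7]. Our second rounding rule is a node-dependent form of Zwick's outward rotation [14]. Controlling sparse noise through Grothendieck's inequality follows Guédon and Vershynin [15]. Absorbing noise into a quadratic term is the idea behind offset complexities [16].

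## 3 Setting

Let $G=(V,E)$ be a simple unweighted graph with $m\ge1$ edges, $n$ non-isolated nodes, degrees $d_u$, and average degree $\bar d=2m/n$. Each edge belongs to $E^{train}$ independently with probability $p\in(0,1]$. Write
$$\eta=1-p,\qquad \nu=\eta/p.$$
An algorithm receives $V$, $E^{train}$ and $p$. It may compute any features from them, but has no other information about $G$.

In **maxcut**, the decision is $x\in\{\pm1\}^V$ and $f(x,G)$ counts the edges of $G$ that it cuts. The optimum satisfies $\mathrm{OPT}\ge m/2$. An algorithm has ratio $\rho$ if $\mathbb E f(x,G)\ge\rho\,\mathrm{OPT}$ for every $G$, where the expectation covers both the sample and the algorithm. Let $\rho(p)$ be the supremum of achievable ratios, and $\rho_{\rm eff}(p)$ the supremum over randomized polynomial-time algorithms.

In **minmax facility location**, $G$ is connected and has more than $K$ nodes. The decision is a set of $K$ nodes, and its cost is the largest distance in $G$ from a node to the set. The ratio of an algorithm is the worst case of its expected cost divided by the optimal cost.

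Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Proofs of the propositions are in the appendix.

## 4 Lower bounds

The following bounds allow unlimited computation. They hold even when $G$ is drawn from a distribution known to the algorithm, so they also apply to the inductive setting of [1] with any number of training graphs.

**Partitioning:** Start with a complete graph and delete a random tree spanning half of its nodes. The unique best cut separates that half from the rest. If one edge of this cut is hidden, the deleted tree appears to have grown a leaf. The algorithm can see that an edge is missing, but cannot tell which leaf is false.

**Proposition 1.** *For every $0<p<1$,*
$$p\le\rho(p)\le\min\left\{p+7\eta^{4/3},\ \frac{1+p}{2}\right\}.$$
*In particular, $1-\rho(p)=(1-o(1))\eta$ as $\eta\to0$.*

The first upper bound is the stronger one for small $\eta$. At the value $p=0.4$ used in [1], the second gives $0.7$.

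**Subset selection:** With all edges observed, facility location has an efficient 2-approximation [17]. Any positive hiding rate removes every nontrivial guarantee.

**Proposition 2.** *For every $K\ge1$ and $0<p<1$, every feasible decision for minmax facility location costs at most $3K-1$ times the optimum, and no algorithm has a smaller ratio.*

The graphs in this lower bound are at least exponentially large in $K$.

## 5 Approach: SoftVote

We now turn to efficient algorithms for maxcut. SoftVote embeds the nodes using the training edges and then rounds the embedding. Let $\ell(t)=(1-t)/2$ and recall that
$$\alpha=\min_{-1\le t<1}\frac{\arccos(t)/\pi}{\ell(t)}.$$
The minimum is attained at $t_*\approx-0.689$. Put $b=\sqrt{1-t_*^2}$.

### 5.1 Embedding and rounding

**Embedding:** Find unit vectors $v_u$, with $t_{uw}=v_u\cdot v_w$, solving the semidefinite program
$$\max\sum_{uw\in E^{train}}\ell(t_{uw})\quad\text{subject to}\quad t_{uw}+t_{uz}+t_{wz}\ge-1\ \ \text{for all }u,w,z.\tag{1}$$
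As is customary, we suppress issues of numerical precision.

**Rounding:** Fix an integer $k\ge1$. Let $\psi(y)=2\Phi(\sqrt k\,y)-1$, where $\Phi$ is the standard normal distribution function. Let $\kappa_1,\kappa_2$ be small absolute constants and $\tau=\kappa_2/\sqrt k$. Draw a standard Gaussian vector $g$ and independent standard normals $z_u$, and write $g_u=g\cdot v_u$.

Choose one of the following rules uniformly at random and apply it to every node. Here $\operatorname{avg}_w$ averages over the observed neighbors of $u$, and is zero if there are none.

1. Set $x_u=\operatorname{sgn}g_u$.
2. Set $x_u=\operatorname{sgn}\big(\sqrt{1-\phi_u^2}\,g_u+\phi_uz_u\big)$, where $\phi_u=\kappa_1\operatorname{avg}_w(t_{uw}-t_*)^2$.
3. Set $x_u=\operatorname{sgn}(g_u-h_u)$, where $h_u=\tau\operatorname{avg}_w\psi\big((g_w-t_{uw}g_u)/b\big)$.

The third rule moves each node away from a soft vote of its neighbors.

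### 5.2 Guarantees

The intuition is that an embedding cannot both overfit and be hard to round. If the first two rules gain little over $\alpha$, most edges have inner product near $t_*$. If the third also gains little, each $v_u$ is close to a fixed multiple of the average of its neighbors' vectors. Such averages have little freedom to fit noise: their sampling error is $O(\sqrt\nu\,n)$, however many edges there are. For small $\nu$, the gain from voting covers this error.

**Proposition 3.** *For every $G$, every $p\in(0,1]$ and every integer $k\ge1$, SoftVote satisfies*
$$\mathbb E f(x,G)\ \ge\ \alpha\,\mathrm{OPT}+\frac{cn}{k}-C2^{-k}m-C\big(\sqrt\nu+\nu\sqrt k\big)n.$$

**Corollary 1.** *There are absolute constants $c,\eta_0>0$ such that, for $0<\eta\le\eta_0$,*
$$\rho_{\rm eff}(p)\ge\alpha-\exp(-c/\sqrt\eta).$$
*The same algorithm obtains at least $\alpha\,\mathrm{OPT}$ in expectation whenever $\bar d\le\exp(c/\sqrt\eta)$.*

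*Proof.* Take $k=\lfloor c_1/\sqrt\eta\rfloor$ for a small constant $c_1$. For small $\eta$ we have $k\ge1$ and $\nu k\le1$, and the last term in Proposition 3 has magnitude at most $cn/(2k)$. This leaves $\alpha\,\mathrm{OPT}+cn/(2k)-C2^{-k}m$. The two claims follow from $m\le2\,\mathrm{OPT}$ and $m=n\bar d/2$, respectively. ∎

An algorithm given all of $G$ can simulate the sample. Hence $\rho_{\rm eff}(p)\le\alpha$ under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ [7–9]. Under these assumptions, Corollary 1 determines $\rho_{\rm eff}$ near $p=1$ up to an exponentially small error.

**Linear votes:** When many edges are missing, it is better to use $h_u=\kappa_3\operatorname{avg}_w(g_w-t_{uw}g_u)$ in rule 3, for a small absolute constant $\kappa_3$.

**Proposition 4.** *For every $G$ and every $p\in(0,1]$, SoftVote with linear votes satisfies*
$$\mathbb E f(x,G)\ge\Big(\alpha-\frac{C}{p\bar d}\Big)\mathrm{OPT}.$$

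Thus an expected $O(n/\epsilon)$ observed edges suffice for ratio $\alpha-\epsilon$.

## 6 Conclusion

The worst-case cost of a few missing edges depends on the solver. For maxcut with unlimited computation, the optimal ratio falls by nearly the whole missing fraction. For polynomial-time algorithms it barely falls at all. We do not know whether the exponential term in Corollary 1 is necessary, or the value of $\rho(p)$ at intermediate $p$. We have not optimized $\eta_0$, and our results do not cover modularity, weighted graphs or informative node features.

## A Proofs

### A.1 Lower bound for maxcut (Proposition 1)

An exact maximizer on $E^{train}$ cuts at least as many observed edges as a fixed optimal cut of $G$. The latter number has mean $p\,\mathrm{OPT}$, so $\rho(p)\ge p$.

Next, let $G$ consist of one uniformly random edge on a large node set. When it is hidden, any algorithm cuts it with probability at most $1/2+o(1)$. This gives $\rho(p)\le(1+p)/2$.

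For the remaining bound, let $r=\lceil\eta^{-1/3}\rceil\ge2$ and $|V|=2r$. Choose a uniform $r$-subset $U$ and a uniform labeled tree $F$ on $U$. Let $G$ be the complete graph on $V$ with the edges of $F$ removed, so that $m-1=2r(r-1)$. A cut with side $X$ has value $|X|(2r-|X|)$ minus the number of edges of $F$ it cuts. Since $F$ is connected, $\mathrm{OPT}=r^2$ and the only optimal partition is $\{U,V\setminus U\}$. Every other partition loses at least 1.

Condition on the event that exactly one edge $e$ is hidden and that it crosses this partition. The event has probability $r^2\eta p^{m-1}$. Given it, the pair $(F,e)$ is uniform over $\binom{2r}{r}r^{r-2}\cdot r^2$ possibilities, by Cayley's formula. The complement of the observed graph is the tree $F+e$ on $r+1$ nodes, together with isolated nodes. So there are at most $\binom{2r}{r+1}(r+1)^{r-1}$ observations.

Fix the algorithm's random choices. For each observation, its output is optimal for at most one pair $(F,e)$. Indeed, at most one side of the output lies inside the $r+1<2r$ nodes of the tree. That side must be $U$, which determines $F$ and $e$. The conditional probability of success is therefore at most
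$$\frac{\binom{2r}{r+1}(r+1)^{r-1}}{\binom{2r}{r}r^r}=\frac{(1+1/r)^{r-2}}{r}\le\frac3r.$$
The expected loss, divided by $\mathrm{OPT}$, is at least
$$\eta\,p^{m-1}(1-3/r)\ge\eta\big(1-2r(r-1)\eta-3/r\big)\ge\eta(1-7\eta^{1/3}),$$
where we used $r-1\le\eta^{-1/3}\le r\le2\eta^{-1/3}$. ∎

Disjoint unions of independent copies give the same bound on arbitrarily large graphs.

### A.2 Lower bound for facility location (Proposition 2)

Let the optimal cost be $r\ge1$. A shortest path meets each of the $K$ optimal balls in at most $2r+1$ nodes. Hence the diameter, and so the cost of every decision, is at most $K(2r+1)-1\le(3K-1)r$.

For the lower bound, let $G_0$ consist of a clique of $H$ hubs and $M$ disjoint paths of $3K-2$ nodes each, with every path node joined to every hub. Choose a path $i$ and a hub $u$ uniformly. Form $G_{i,u}$ by deleting all edges between path $i$ and the hubs, except the edge from its first node to $u$.

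The optimal cost is 1: select $u$, and cover the last $3K-3$ nodes of path $i$ with $K-1$ facilities. A decision containing neither $u$ nor a node of path $i$ has cost $3K-1$.

Let $\mathbb P_0$ be the law of the sample from $G_0$. The sample from $G_{i,u}$ has law $\mathbb P_0(\cdot\mid B_{i,u})$, where $B_{i,u}$ is the event that all the deleted edges are hidden. Its probability $q>0$ does not depend on $i$, $u$ or $M$. The algorithm therefore selects a node of path $i$ with probability at most $K/(Mq)$.

For fixed $u$, the events $B_{i,u}$ are independent. Averaging over $i$ gives a law with density $(Mq)^{-1}\sum_i\mathbf 1_{B_{i,u}}$ relative to $\mathbb P_0$. This density has mean 1 and variance at most $1/(Mq)$. So the algorithm selects $u$ with probability at most $K/H+(Mq)^{-1/2}$. Let $M\to\infty$ and then $H\to\infty$. ∎

### A.3 Guarantee for SoftVote (Proposition 3)

Sums over $u$ run over the non-isolated nodes, and $w\sim u$ refers to the **full** graph. We write $|\cdot|$ for vector norms. For functions of $g$, we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Gaussian $L^2$ norm and inner product, and set
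$$\|F\|_{(k)}^2=\|F\|^2+\|\nabla F\|^2/k.$$

**Sampling noise:** The variables $\xi_e=\mathbf 1[e\in E^{train}]/p-1$ are independent, with mean 0 and variance $\nu$. Let $(Pa)_u=d_u^{-1}\sum_{w\sim u}a_w$, and define
$$N=\sup_a\sum_u\frac1{d_u}\Big|\sum_{w\sim u}\xi_{uw}a_w\Big|^2,\qquad L=\sup_a\Big|\sum_u\sum_{w\sim u}\xi_{uw}\,(Pa)_u\cdot(Pa)_w\Big|.$$
Both suprema range over families of vectors of norm at most 1 in any real Hilbert space. In particular, the vectors may depend on the sample.

Put $\hat d_u=\sum_{w\sim u}(1+\xi_{uw})$. Call $u$ *typical* if $|\hat d_u-d_u|\le d_u/2$. Taking all $a_w$ equal gives
$$\sum_{u\text{ atypical}}d_u\le4N.\tag{2}$$

**Geometry:** Let $\delta_{uw}=t_{uw}-t_*$, and let $\Pi_u$ be the projection onto $v_u^\perp$. Call an edge *critical* if $t_{uw}\in[-0.8,-0.5]$. Every other edge has $|\delta_{uw}|\ge0.1$. For a critical edge, put
$$a_{uw}=\Pi_uv_w/\sqrt{1-t_{uw}^2},\qquad y_{uw}=g\cdot a_{uw}.$$
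Summing over the critical edges at $u$, define $Y_u=\sum_w\psi(y_{uw})$ and $Z_u=\sum_w\operatorname{sgn}y_{uw}$. Set
$$Q_u=\|Y_u\|^2+2^{-k}d_u^2,\qquad T_u=\sum_{w\sim u}|\delta_{uw}|,$$
$$Q=\sum_u\frac{Q_u}{d_u},\qquad T=\sum_u\frac{T_u^2}{d_u},\qquad R=\sum_ud_u\,|(Pv)_u-t_*v_u|^2.$$
Finally, let $S=\sum_{e\in E}\ell(t_e)$. Let $W_i$ be the expected cut in $G$ under rule $i$, conditional on the sample.

**Main argument:** The lemmas below show that $\mathbb EN\le C\nu n$ and $\mathbb EL\le C\sqrt\nu\,n$. They also show that, for every sample,
$$\Big|\sum_e\xi_et_e\Big|\le C\big(L+\sqrt{NR}\big),\tag{3}$$
$$R\le C(Q+T),\qquad Q+T\ge cn/\sqrt k,\tag{4}$$
$$W_1+W_2\ge2\alpha S+cT-CN,\tag{5}$$
$$W_3\ge\alpha S+\tau Q/6-C\tau\big(T+2^{-k}m+kN\big).\tag{6}$$
The constants here do not depend on $\kappa_2$. Choose $\kappa_2$ so small that the term $C\tau T$ in (6) is at most half the term $cT$ in (5). Then $W=(W_1+W_2+W_3)/3$ satisfies
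$$W\ge\alpha S+\frac c{\sqrt k}(Q+T)-C2^{-k}m-C\sqrt k\,N.$$

Let $\hat S$ be the value of (1) divided by $p$. Every cut is feasible for (1), so $\mathbb E\hat S\ge\mathrm{OPT}$. Moreover,
$$S=\hat S-\tfrac12\sum_e\xi_e+\tfrac12\sum_e\xi_et_e.\tag{7}$$
By (3), (4) and the AM–GM inequality, the last term has magnitude at most $CL+\frac{c}{2\sqrt k}(Q+T)+C\sqrt kN$. Applying the second part of (4) to what remains gives
$$W\ge\alpha\hat S-\frac\alpha2\sum_e\xi_e+\frac{cn}k-C2^{-k}m-CL-C\sqrt k\,N.$$
Taking expectations proves the proposition. ∎

**Lemma 1.** *$\mathbb EN\le C\nu n$ and $\mathbb EL\le C\sqrt\nu\,n$.*

*Proof.* Assume $\nu>0$, since otherwise both quantities vanish. We use two standard results [18].

- Grothendieck's inequality: for a real matrix $M$ and vectors of norm at most 1, $|\sum M_{ij}\,a_i\cdot a'_j|\le2\max x^\top My$, where the maximum is over sign vectors $x,y$.
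- The Sudakov–Fernique inequality: if every increment of one centered Gaussian process has variance at most that of the corresponding increment of another, then the first has no larger expected maximum.

Order the nodes. For an independent copy $\xi'$, the differences $\xi_e-\xi'_e$ have the law of $\epsilon_e\beta_e/p$, with independent uniform signs $\epsilon_e$ and Bernoulli$(2p\eta)$ variables $\beta_e$. By Jensen's inequality, replacing $\xi$ by these differences cannot decrease the expectation of a convex function.

*Bound on $N$.* The form defining $N$ is positive semidefinite, so Grothendieck's inequality reduces it to scalars $a_w=x_w\in\{\pm1\}$. Split each inner sum into $w>u$ and $w<u$. The two parts are handled identically, so it suffices to bound $\mathbb E\max_x\sum_uX_u(x)^2$, where
$$X_u(x)=\frac1{p\sqrt{d_u}}\sum_{w\sim u,\,w>u}\epsilon_{uw}\beta_{uw}x_w.$$
Let $\beta_u$ count the nonzero terms of this sum. Its mean and variance are at most $2p\eta d_u$. If $\beta_u>4p\eta d_u$, then for every $x$,
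$$X_u(x)^2\le\frac{\beta_u^2}{p^2d_u}\le\frac{4(\beta_u-\mathbb E\beta_u)^2}{p^2d_u}.$$
Such nodes contribute at most $8\nu n$ in expectation.

Given $\beta$ and $x$, the remaining $X_u(x)$ are independent Rademacher sums of variance at most $4\nu$. Their even moments are at most the Gaussian ones, so $\mathbb E\exp(X_u(x)^2/(16\nu))\le\sqrt2$. Bounding the maximum exponential by the sum over all $2^n$ sign vectors shows that these nodes contribute at most $16\nu\ln(2^n2^{n/2})\le17\nu n$.

*Bound on $L$.* Grothendieck's inequality gives
$$L\le4\max_{x,y\in\{\pm1\}^n}\sum_{uw\in E,\,u<w}\xi_{uw}(Px)_u(Py)_w.$$
Replace $\xi_e$ by $\epsilon_e\beta_e/p$. Then replace the signs by standard normals, which costs a factor of at most $\sqrt{\pi/2}$ by Jensen's inequality.

For numbers in $[-1,1]$ we have $(st-s't')^2\le2(s-s')^2+2(t-t')^2$. Given $\beta$, Sudakov–Fernique therefore bounds the expected maximum by that of
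$$\sqrt2\sum_{uw\in E,\,u<w}\frac{\beta_{uw}}p\big(\gamma_{uw}(Px)_u+\gamma'_{uw}(Py)_w\big),$$
where the $\gamma_e,\gamma'_e$ are independent standard normals. This expression is linear in $(x,y)$. The coefficients of $x_z$ and $y_z$ each have second moment at most $4\nu\sum_{u\sim z}1/d_u$. Since $\sum_z\sum_{u\sim z}1/d_u=n$, Cauchy–Schwarz bounds the expected maximum by $4\sqrt\nu\,n$. ∎

**Lemma 2.** *Let $q_u$ be the number of critical edges at $u$. Then $\langle Y_u,Z_u\rangle\ge\|Y_u\|^2$. Moreover, each of*
$$q_u/\sqrt k,\qquad\|Z_u\|^2,\qquad\|Y_u\|_{(k)}^2,\qquad\Big|\sum_{w:\,uw\text{ critical}}a_{uw}\Big|^2$$
*is at most $CQ_u$.*

*Proof.* Take critical edges with $t_{uw}=-\mu$ and $t_{uz}=-\mu'$. The constraint in (1) gives $t_{wz}\ge\mu+\mu'-1$, so
$$a_{uw}\cdot a_{uz}=\frac{t_{wz}-\mu\mu'}{\sqrt{(1-\mu^2)(1-\mu'^2)}}\ge-\sqrt{\frac{(1-\mu)(1-\mu')}{(1+\mu)(1+\mu')}}\ge-\frac13.$$
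Put $M_j=\sum_{w,z}(a_{uw}\cdot a_{uz})^j=|\sum_wa_{uw}^{\otimes j}|^2\ge0$.

The squared Hermite coefficients $\lambda_j$ of $\operatorname{sgn}$ are the Taylor coefficients of $\frac2\pi\arcsin$. They vanish for even $j$ and are $\Theta(j^{-3/2})$ for odd $j$. The function $\psi$ is the image of $\operatorname{sgn}$ under the Gaussian noise operator with correlation $\theta=\sqrt{k/(k+1)}$, which multiplies the $j$th coefficient by $\theta^j$ [19]. Hence
$$\|Z_u\|^2=\sum_j\lambda_jM_j,\qquad\langle Y_u,Z_u\rangle=\sum_j\theta^j\lambda_jM_j,$$
$$\|Y_u\|^2=\sum_j\theta^{2j}\lambda_jM_j,\qquad\|\nabla Y_u\|^2=\sum_jj\theta^{2j}\lambda_jM_j.$$
This proves the first claim. It also gives $M_1\le C\|Y_u\|^2$, which is the last of the four bounds.

Let $M^+=\sum_{w,z}\max(a_{uw}\cdot a_{uz},0)^{2k}\ge q_u$. For odd $j\in[k,2k]$ we have $M_j\ge M^+-2^{-k}d_u^2$. For all $j\le2k$ we have $\theta^{2j}\ge e^{-2}$. Summing over the odd $j\in[k,2k]$ gives
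$$q_u\le M^+\le C\sqrt k\,Q_u.$$
For odd $j>2k$ we have $M_j\le M^+$, so
$$\|Z_u\|^2\le e^2\|Y_u\|^2+CM^+/\sqrt k\le CQ_u.$$
Finally, $j\theta^{2j}\le j/(1+j/k)\le k$, so $\|\nabla Y_u\|^2\le k\|Z_u\|^2$. ∎

**Lemma 3.** *Inequalities (3) and (4) hold.*

*Proof.* Let $\bar v=Pv/t_*$, so that $|\bar v_u|\le2$. Since $\xi$ is symmetric,
$$2\sum_e\xi_et_e=\sum_u\sum_{w\sim u}\xi_{uw}\,\bar v_u\cdot\bar v_w+\sum_u(v_u-\bar v_u)\cdot\sum_{w\sim u}\xi_{uw}(v_w+\bar v_w).$$
The first term has magnitude at most $L/t_*^2$. By Cauchy–Schwarz with weights $d_u$, the second has magnitude at most $3\sqrt{NR}/|t_*|$. This is (3).

The vector $v_w-t_*v_u$ is within $C|\delta_{uw}|$ of $b\,a_{uw}$ on a critical edge, and within $C|\delta_{uw}|$ of zero on any other edge. Summing over $w$ and using Lemma 2 gives
$$d_u|(Pv)_u-t_*v_u|\le C(\sqrt{Q_u}+T_u).$$
Hence $R\le C(Q+T)$.

If $q_u\ge d_u/2$, Lemma 2 gives $Q_u/d_u\ge c/\sqrt k$. Otherwise $T_u\ge d_u/20$, so $T_u^2/d_u\ge1/400$. Summing over $u$ completes (4). ∎

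**Lemma 4.** *Inequality (5) holds for a suitable absolute constant $\kappa_1\le1/3$.*

*Proof.* Standard normals with correlation $t$ have opposite signs with probability $\arccos(t)/\pi$. Write this as $\alpha\ell(t)+s(t)$. The function $s\ge0$ vanishes only at $t_*$ and 1. Also $s''(t_*)>0$, and $s(t)\sim\sqrt{2(1-t)}/\pi$ as $t\to1$. By compactness,
$$s(t)\ge c(t-t_*)^2\sqrt{1-t}\quad\text{on }[-1,1].\tag{8}$$
In particular, $W_1\ge\alpha S+c\sum_{e\text{ critical}}\delta_e^2$.

Since $\delta_e^2\le3$, we have $\phi_u\le1$. Rule 2 changes the correlation $t=t_{uw}$ to $t'=t\sqrt{(1-\phi_u^2)(1-\phi_w^2)}$, which satisfies
$$|t'-t|\le\phi_u^2+\phi_w^2,\qquad1-t'\ge\frac{\phi_u^2+\phi_w^2}2\ge\frac{(\phi_u+\phi_w)^2}4.$$
By (8), the edge is cut with probability at least
$$\alpha\ell(t)+c_0(\phi_u+\phi_w)\delta_{uw}^2-C_0(\phi_u^2+\phi_w^2)$$
for absolute constants $c_0,C_0>0$.

Put $B_u=\sum_{w\sim u}\delta_{uw}^2$ and $\hat B_u=\sum_{w\sim u}(1+\xi_{uw})\delta_{uw}^2$. Then $W_2-\alpha S\ge\sum_u(c_0\phi_uB_u-C_0d_u\phi_u^2)$. Take $\kappa_1\le c_0/(4C_0)$. At a typical node $\phi_u=\kappa_1\hat B_u/\hat d_u$, and
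$$c_0\phi_uB_u-C_0d_u\phi_u^2\ge\frac{c_0\kappa_1}{2\hat d_u}\big(2B_u\hat B_u-\hat B_u^2\big)\ge\frac{cB_u^2-C(\hat B_u-B_u)^2}{d_u}.\tag{9}$$
At an atypical node the left side is at least $cB_u^2/d_u-Cd_u$, because $B_u\le3d_u$.

Expand $\delta_{uw}^2$ in the powers $t_{uw}^j=v_u^{\otimes j}\cdot v_w^{\otimes j}$ for $j=0,1,2$. The definition of $N$ then gives $\sum_u(\hat B_u-B_u)^2/d_u\le CN$. Together with (2),
$$W_2\ge\alpha S+c\sum_uB_u^2/d_u-CN.$$
Finally, $|\delta_e|\le10\delta_e^2$ on noncritical edges, so
$$\frac{T_u^2}{d_u}\le2\sum_{w:\,uw\text{ critical}}\delta_{uw}^2+\frac{200B_u^2}{d_u}.$$
Adding the bounds on $W_1$ and $W_2$ proves (5). ∎

**Lemma 5.** *Inequality (6) holds for every sufficiently small $\kappa_2\le1$, with $C$ independent of $\kappa_2$.*

*Proof.* We first record a trace inequality. Let $F$ be smooth and bounded with bounded gradient. For a unit vector $a$, let $g'$ be the projection of $g$ onto $a^\perp$. Then
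$$\mathbb E\sup_{|y|\le3}F(g'+ya)^2\le C\big(\|F\|^2+\|F\|\,\|\nabla F\|\big).\tag{10}$$
Indeed, on each line the supremum is at most $\frac16\int_{-3}^3F^2+2\int_{-3}^3|F\,\partial_aF|$. The normal density is bounded below on $[-3,3]$, so Cauchy–Schwarz gives (10).

**Step 1: observed votes approximate true votes.** Define
$$F_w(g)=\psi(g_w/b),\qquad\hat Y_u=\sum_{w\sim u}(1+\xi_{uw})\,F_w\circ\Pi_u,\qquad\Delta_u=\|\hat Y_u-Y_u\|_{(k)}.$$
Thus $h_u=\tau\hat Y_u/\hat d_u$ whenever $\hat d_u>0$. We claim that
$$\sum_u\Delta_u^2/d_u\le C(kN+T).\tag{11}$$
We use the pointwise bounds $|\psi|\le1$, $|\psi'|\le\sqrt k$, $|\psi''|\le k$, $|y\psi'(y)|\le C$ and $|y\psi''(y)|\le C\sqrt k$.

On a critical edge, $F_w\circ\Pi_u=\psi(ry_{uw})$ with $r=\sqrt{1-t_{uw}^2}/b\in[0.8,1.2]$ and $|r-1|\le C|\delta_{uw}|$. Differentiating $\psi(ry)$ and $r\psi'(ry)$ in $r$ shows that
$$\|F_w\circ\Pi_u-\psi(y_{uw})\|_{(k)}\le C|\delta_{uw}|.$$
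On any other edge, $\|F_w\circ\Pi_u\|_{(k)}\le C\le10C|\delta_{uw}|$. Therefore
$$\Delta_u\le\Big\|\Big(\sum_{w\sim u}\xi_{uw}F_w\Big)\circ\Pi_u\Big\|_{(k)}+CT_u.$$
Applying (10) with $a=v_u$ to a function and to its partial derivatives gives
$$\|F\circ\Pi_u\|_{(k)}^2\le C\big(\|F\|^2+\|\nabla F\|^2+\|\nabla^2F\|^2/k\big).$$
The expression in parentheses is a squared Hilbert norm that does not depend on $u$. It is at most $Ck$ for each $F_w$. The definition of $N$, applied in this Hilbert space, proves (11).

**Step 2: the effect on one edge.** Let $\sigma_u=\operatorname{sgn}g_u$ and $D_u=(\sigma_u-x_u)/2$. Relative to rule 1, the cut indicator of $uw$ changes by
$$D_u\sigma_w+D_w\sigma_u-2D_uD_w.$$
Note that $D_u\ne0$ implies $|g_u|\le|h_u|$. Also, $h_u$ and $y_{uw}$ depend only on $\Pi_ug$, which is independent of $g_u$. So any edge loses at most $\Pr(D_u\ne0)+\Pr(D_w\ne0)\le\|h_u\|+\|h_w\|$ in expectation. We use this bound for noncritical edges, of which there are at most $10T_u$ at $u$.

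For a critical edge, define the event
$$\mathcal E_{uw}=\{|g_u|\le|h_u|,\ |y_{uw}|\le3|h_u|\}.$$
We have $g_w=t_{uw}g_u+\sqrt{1-t_{uw}^2}\,y_{uw}$, with $|t_{uw}|\le0.8$ and $\sqrt{1-t_{uw}^2}\ge0.6$. Hence $\mathcal E_{uw}$ occurs if $D_u\ne0$ and $\sigma_w\ne\operatorname{sgn}y_{uw}$. It also occurs if $D_uD_w\ne0$ and $|h_u|\ge|h_w|$. The change in the cut indicator is thus at least
$$\big(D_u\operatorname{sgn}y_{uw}-4\cdot\mathbf 1_{\mathcal E_{uw}}\big)+\big(D_w\operatorname{sgn}y_{wu}-4\cdot\mathbf 1_{\mathcal E_{wu}}\big).$$

Now $\mathbb E[D_u\mid\Pi_ug]=\Phi(h_u)-1/2$, which is within $h_u^2$ of $h_u/\sqrt{2\pi}$. To bound the event, write $g=g'+y_{uw}a_{uw}$ and put $J=\sup_{|y|\le3}|h_u(g'+ya_{uw})|$. Using $|h_u|\le1$ and (10),
$$\Pr(\mathcal E_{uw})\le\mathbb E\big[|h_u|\mathbf 1\{|y_{uw}|\le3|h_u|\}\big]\le\mathbb E\big[J\,\mathbf 1\{|y_{uw}|\le3J\}\big]\le3\,\mathbb EJ^2\le C\sqrt k\,\|h_u\|_{(k)}^2.$$
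Summing over edges gives $W_3\ge\alpha S+\sum_u\Gamma_u$, where
$$\Gamma_u=\frac{\langle h_u,Z_u\rangle}{\sqrt{2\pi}}-10T_u\|h_u\|-C\sqrt k\,d_u\|h_u\|_{(k)}^2.$$

**Step 3: summing over nodes.** By Lemma 2,
$$\langle\hat Y_u,Z_u\rangle\ge Q_u-2^{-k}d_u^2-C\Delta_u\sqrt{Q_u},\qquad\|\hat Y_u\|_{(k)}\le C\sqrt{Q_u}+\Delta_u.$$
At a typical node, using $\tau\sqrt k=\kappa_2$, we obtain
$$\Gamma_u\ge\frac\tau{\hat d_u}\Big[\frac{Q_u-2^{-k}d_u^2}{\sqrt{2\pi}}-C\Delta_u\sqrt{Q_u}-CT_u\big(\sqrt{Q_u}+\Delta_u\big)-C\kappa_2\big(Q_u+\Delta_u^2\big)\Big].$$
For small $\kappa_2$, AM–GM bounds the bracket below by $Q_u/4-C(2^{-k}d_u^2+\Delta_u^2+T_u^2)$. Therefore
$$\Gamma_u\ge\frac\tau{d_u}\Big[\frac{Q_u}6-C\big(2^{-k}d_u^2+\Delta_u^2+T_u^2\big)\Big].$$
At an atypical node, use $\|h_u\|_{(k)}\le C\tau$, $\|Z_u\|\le d_u$, $T_u\le2d_u$ and $Q_u\le2d_u^2$. These give $\Gamma_u\ge\tau Q_u/(6d_u)-C\tau d_u$. Summing over $u$ and applying (2) and (11) proves (6). ∎

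### A.4 Guarantee for linear votes (Proposition 4)

Let
$$A_u=\sum_{w\sim u}\Pi_uv_w,\qquad\hat A_u=\sum_{w\sim u}(1+\xi_{uw})\Pi_uv_w,\qquad\zeta_u=\kappa_3\hat A_u/\hat d_u,$$
with $\zeta_u=0$ if $\hat d_u=0$. Then $\zeta_u\perp v_u$ and $|\zeta_u|\le\kappa_3\le1$. The modified third rule is hyperplane rounding of the vectors $v_u-\zeta_u$. After normalization, their inner products are at most
$$t_{uw}-\zeta_u\cdot v_w-\zeta_w\cdot v_u+C(|\zeta_u|^2+|\zeta_w|^2).$$
Its expected cut $W_3'$ therefore satisfies
$$W_3'\ge\alpha S+\sum_u\Big(\frac\alpha2\,\zeta_u\cdot A_u-Cd_u|\zeta_u|^2\Big).$$

For small $\kappa_3$, calculation (9) applies at typical nodes with $A_u,\hat A_u,\zeta_u$ in place of $B_u,\hat B_u,\phi_u$. Atypical nodes are covered by (2), since $|A_u|\le d_u$. Also $\sum_u|\hat A_u-A_u|^2/d_u\le N$. Hence
$$W_3'\ge\alpha S+c\sum_u|A_u|^2/d_u-CN.$$

Decomposing along $v_u$ and $v_u^\perp$ gives $R\le T+\sum_u|A_u|^2/d_u$. With (5), the average of the three rules is thus at least $\alpha S+cR-CN$. By (3), (7) and AM–GM, this is at least
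$$\alpha\hat S-\frac\alpha2\sum_e\xi_e-C(L+N).$$
Lemma 1 now gives $\mathbb Ef(x,G)\ge\alpha\,\mathrm{OPT}-C(\sqrt\nu+\nu)n$. The proposition follows from $\sqrt\nu+\nu\le2/p$ and $n\le4\,\mathrm{OPT}/\bar d$. ∎
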